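# A pairwise drift estimator for stochastic processes driven by stable Lévy motions with measurable dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift $b$ of a stochastic differential equation driven by an $\alpha$-stable Lévy motion, $1<\alpha<2$, from $n$ observations with step $\Delta\to0$. The unknown dispersion $\sigma$ is only assumed to be Borel, bounded and bounded away from zero. We derive an exact moment identity for two independent paths in which $\sigma$ does not appear, and build an estimator on it. Let $b$ be Lipschitz with known Hölder smoothness $s\ge1$, and let $n\Delta\ge1$ and $n\Delta^{2+1/(\alpha s)}\le1$. On the event that the point of interest is visited often enough, the error is at most $(n\Delta^{2-2/\alpha})^{-s/(2s+1)}$ up to logarithms, uniformly in $\sigma$, provided that $\alpha\ge10/9$ or $n\Delta\ge\Delta^{-s/(s+1)}$. If the noise has jumps of both signs, this rate cannot be improved even when $\sigma$ is a known constant. In the remaining cases we obtain a possibly slower polynomial rate. Ergodicity is not needed, and $n\Delta$ may be fixed. The law of the noise is taken as known, except that in the symmetric case $\alpha$ may be unknown and is estimated as well.

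## 1. Introduction

Let $X$ solve the stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma(X_{t-})\,dZ_t,\tag{1.1}$$
where $Z$ is a stable Lévy motion with $Z_1\sim S_\alpha(1,\beta,0)$, $1<\alpha<2$ and $|\beta|\le1$. We observe $X$ at the times $t_i=i\Delta$, $0\le i\le n$, and put $T=n\Delta$. The aim is to estimate $b(x_0)$, with the function $\sigma$ as a nuisance parameter. We ask how much has to be known about $\sigma$ in order to do this at the best possible rate.

Long and Qian [12] analysed the Nadaraya–Watson (N-W) estimator for stationary, geometrically mixing solutions with Lipschitz $\sigma$. With bandwidth $h$, its stochastic error has order $(Th)^{-(1-1/\alpha)}$. For a twice differentiable drift this leads to the rate $T^{-2(\alpha-1)/(3\alpha-1)}$. Song and Lin [15] treated the local linear estimator. Long and Qian also pointed out that the unknown functions $b$ and $\sigma$ make it difficult to estimate $\alpha$, and proposed to estimate $\sigma$ first.

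Parametric theory shows that much more information is available. Drift parameters can be estimated with error $(n\Delta^{2-2/\alpha})^{-1/2}$, even for fixed $T$; see Masuda [13] and Clément and Gloter [3]. The closest result to ours is due to Kulyk and Masuda [10], who attain this rate by least absolute deviations with $\sigma$ unknown. They require $\sigma$ to be Hölder continuous of order $\varsigma>\alpha/2$, and $n\Delta^{2d}\to0$ for some $d<\varsigma/\alpha$. Todorov [17] estimates $\alpha$ when the dispersion is an Itô semimartingale.

All these faster methods treat $\sigma$ as nearly constant over a sampling step, so that an increment is nearly stable. That approximation is unavailable over the class of measurable dispersions. If $b=0$ and $\sigma(x)=\bar\sigma(x/\Delta^{1/\alpha})$, then the rescaled data are observations at unit time steps of the equation with dispersion $\bar\sigma$, however small $\Delta$ is.

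We show that the Markov property can replace the regularity of $\sigma$. The basic idea is that *two paths have the same dispersion at a point where they meet*. In Tanaka's formula, $\sigma$ enters the expectation only through a local time. Applying the formula to the difference of two independent paths, first in one time variable and then in the other, produces the same term twice. Subtraction eliminates $\sigma$ exactly. The resulting identity involves time derivatives, which we recover from discrete data using analyticity of the semigroup. It also involves a singular kernel. We control that kernel by showing that a determinant of transition densities vanishes linearly on the diagonal, although the densities themselves may be discontinuous.

Under the sampling conditions of the abstract, and on an event of sufficient occupation, the estimator has the rate $(n\Delta^{2-2/\alpha})^{-s/(2s+1)}$ up to logarithms when $\alpha\ge10/9$ or $T\ge\Delta^{-s/(s+1)}$. For $|\beta|<1$ this matches a lower bound that holds with $\sigma$ known and constant. For $\beta=0$ the method also estimates $\alpha$, without estimating $\sigma$.

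Several ingredients come from earlier work. The Tanaka kernel is in Salminen and Yor [14] and Tsukada [18], and Krylov estimates for stable equations with drift are in Kurenok [11]. Hansen and Scheinkman [7] and Gobet, Hoffmann and Reiß [6] use the generator to obtain exact relations for sampled processes. Ahn and Powell [1] eliminate a smooth nuisance function by matching pairs. Higher-order time differences appear in Stanton [16] and Fan and Zhang [5], and restriction of the risk to an occupation event follows Hoffmann [8].

Section 2 defines the estimator and states the results. Section 3 contains the proofs.

## 2. Asymptotic properties of the pairwise estimator

Write $Ee^{i\xi Z_t}=e^{-t\Psi(\xi)}$, where $\Psi(\xi)=|\xi|^\alpha(1-i\beta\operatorname{sgn}\xi\,\tan\frac{\pi\alpha}2)$. Let $\mathcal L$ be the generator of $Z$ and $\nu$ its Lévy density. The generator of (1.1) is
$$Af=a\,\mathcal Lf+bf',\qquad a=\sigma^\alpha.$$
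Fix $s\ge1$ and put $m=\lceil s\rceil-1$. We use the following assumptions.

**(A.1)** $|b(x_0)|\le L$, the function $b$ is $L$-Lipschitz, $\|b^{(k)}\|_\infty\le L$ for $1\le k\le m$, and $|b^{(m)}(x)-b^{(m)}(y)|\le L|x-y|^{s-m}$.

**(A.2)** $\sigma$ is Borel and $0<\sigma_0\le\sigma\le\sigma_1$.

**(A.3)** $n\to\infty$, $n\Delta\ge1$ and $n\Delta^{2+1/(\alpha s)}\le1$.

Under (A.1)–(A.2), equation (1.1) has a unique weak solution, which is strong Markov (Section 3.1). The initial law is arbitrary.

The function
$$u_0(z)=(1-\beta\operatorname{sgn}z)|z|^{\alpha-1}$$
is a multiple of the fundamental solution of $\mathcal L$ [14, 18]. Precisely, for $\psi\in C_c^\infty$,
$$\mathcal L(u_0*\psi)=c_0\psi,\qquad c_0=-2\Gamma(\alpha)\cos\tfrac{\pi\alpha}2\,\big(1+\beta^2\tan^2\tfrac{\pi\alpha}2\big)>0.\tag{2.1}$$

**Theorem 2.1.** *Assume (A.2), and let $b$ and $w$ be bounded Borel functions. Let $X,\tilde X$ be independent solutions of (1.1) started at arbitrary points. For $t,\tilde t\in(0,1)$,*
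$$\begin{aligned}&\partial_tE\big[w(\tilde X_{\tilde t})u_0(X_t-\tilde X_{\tilde t})\big]-\partial_{\tilde t}E\big[w(X_t)u_0(\tilde X_{\tilde t}-X_t)\big]\\&\quad=E\big[w(\tilde X_{\tilde t})b(X_t)u_0'(X_t-\tilde X_{\tilde t})-w(X_t)b(\tilde X_{\tilde t})u_0'(\tilde X_{\tilde t}-X_t)\big].\end{aligned}\tag{2.2}$$

The estimator is an empirical version of (2.2). It uses a compactly supported kernel. Let $\chi$ be smooth and even, with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Let $\chi_1\ge0$ be smooth, even, nonzero and supported in $\{1<|z|<2\}$. Put
$$u=\chi u_0+c_1\chi_1,\qquad\text{with }c_1\text{ chosen so that }\int(u-u_0)\nu=0.$$
Define the rates
$$r_n=(n\Delta^{2-2/\alpha})^{-s/(2s+1)},\qquad \bar r_n=r_n\vee\big(n^2\Delta^{1/\alpha}r_n^{1/s}\big)^{-\alpha/3},$$
and the tuning constants
$$K=\lceil\log n\rceil,\quad\delta=2K^2\Delta,\quad\ell=\delta^{1/\alpha},\quad\rho=K\ell,\quad h=K^4r_n^{1/s},$$
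$$H=\lfloor h/\rho\rfloor,\quad R=\lceil T\ell/\delta\rceil,\quad\varepsilon=\ell\vee(R^2H)^{-1/3},\quad t_*=\delta\lceil1/(K\delta)\rceil.$$
For $1\le j\le H$, let
$$x_j=x_0+j\rho,\quad I_j=[x_j,x_j+\rho),\quad\tilde I_j=I_j-2\rho,\quad U_j=(1,j/H,\dots,(j/H)^m)^\top.$$

*Selection of pairs.* A block is the path on an interval $[k\delta,(k+1)\delta]$. Go through the blocks in time order. Accept a block if it starts in a cell $I_j$ that has so far received fewer than $R$ blocks. Stop when $\lceil0.9RH\rceil$ blocks have been accepted. These form the first sample. Wait a time $t_*$ from the start of its last block, and then collect a second sample by the same rule with the cells $\tilde I_j$. A *pair* consists of one block from each sample with the same index $j$.

*Statistics of a pair.* For a block with midpoint time $t$, put $Y=X_t$ and
$$\mathcal Df=\frac1\Delta\sum_{i=1}^K\gamma_i\big[f(X_{t+i\Delta})-f(X_{t-i\Delta})\big],\qquad\gamma_i=\frac{(-1)^{i+1}(K!)^2}{i\,(K-i)!\,(K+i)!}.$$
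A tilde marks quantities computed from the second block. For $|w|\le1$, define
$$\begin{aligned}\zeta^w&=w(\tilde Y)\,\mathcal Du(\cdot-\tilde Y)-w(Y)\,\tilde{\mathcal D}u(\cdot-Y),\\ \omega^w&=\big[w(\tilde Y)u'(Y-\tilde Y)-w(Y)u'(\tilde Y-Y)\big]1\{|Y-\tilde Y|>\varepsilon\ell\}.\end{aligned}$$
We omit the superscript when $w=1$. The estimator $\hat b_n$ is the first coordinate of
$$\hat\theta=\Big(\sum_{\rm pairs}\omega\,U_jU_j^\top\Big)^{-1}\sum_{\rm pairs}\zeta\,U_j.\tag{2.3}$$
For $s=1$ it is the ratio $\sum\zeta/\sum\omega$. Set $\hat b_n=0$ if the samples are incomplete at time $T$ or the matrix is singular.

For a fixed $\kappa>0$, consider the observable event
$$\Omega_n=\big\{\#\{i<n:|X_{t_i}-x_0|\le h\}\ge\kappa nh\big\}.$$
Below, $\sup$ is taken over all $b$ and $\sigma$ satisfying (A.1)–(A.2) and all initial laws.

**Theorem 2.2.** *Assume (A.1)–(A.3), with $\alpha\in(1,2)$ and $\beta\in[-1,1]$ known. There is a constant $C$ such that*
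$$\sup P\big(|\hat b_n-b(x_0)|>(\log n)^C\,\bar r_n,\ \Omega_n\big)\to0.$$
*We have $\bar r_n=r_n$ if $\alpha\ge10/9$ or $T\ge\Delta^{-s/(s+1)}$. In all cases $\bar r_n\le r_n^{2/3}$.*

**Theorem 2.3.** *Assume (A.3) and $|\beta|<1$, and let $\kappa$ be small enough. There is $c>0$ such that every sequence of estimators $b_n^*$ satisfies*
$$\liminf_{n\to\infty}\ \sup P\big(|b_n^*-b(x_0)|\ge cr_n,\ \Omega_n\big)\ge c.$$
*This remains true when the supremum is restricted to $\sigma\equiv\sigma_0$.*

Now let $\beta=0$ and let $\alpha$ be unknown. Define a pilot estimator by
$$\check\alpha=\log_2\frac{N(\Delta^{2/5})}{N(2\Delta^{2/5})},\qquad N(\eta)=\sum_{i<n}1\{|X_{t_i}-x_0|\le1\}\,(1-\chi)\Big(\frac{X_{t_{i+1}}-X_{t_i}}\eta\Big).$$
Compute the tuning constants with $\check\alpha$ rounded to the nearest multiple of $1/K$. Let $\zeta^w(\alpha')$ and $\omega^w(\alpha')$ denote the statistics built from the kernel $u$ of index $\alpha'$. Put $w_j(y)=\operatorname{sgn}(x_j-\rho/2-y)$. Let $(\hat\alpha,\hat\theta^{\,\rm ad})$ minimize the norm of
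$$\sum_{\rm pairs}\begin{pmatrix}\big[\zeta(\alpha')-\omega(\alpha')U_j^\top\theta\big]U_j\\ \zeta^{w_j}(\alpha')-\omega^{w_j}(\alpha')U_j^\top\theta\end{pmatrix}\tag{2.4}$$
over $|\alpha'-\check\alpha|\le e^{-\sqrt K}$ and $|\theta|\le K$. Let $\hat b_n^{\rm ad}$ be the first coordinate of $\hat\theta^{\,\rm ad}$. Where these definitions fail, the estimators are given arbitrary values.

**Theorem 2.4.** *Assume (A.1)–(A.3) and $\beta=0$. For every $\alpha\in(1,2)$ there is $C$ such that*
$$\sup P\Big(|\hat b_n^{\rm ad}-b(x_0)|+\Delta^{1/\alpha-1}|\hat\alpha-\alpha|>(\log n)^C\,\bar r_n,\ \Omega_n\Big)\to0.$$

**Remark 2.5.** Consider a fixed stationary ergodic solution whose invariant density is bounded below near $x_0$. If $T\to\infty$, then $P(\Omega_n)\to1$ for small $\kappa$. This covers the models of [12]. For fixed $T$, the event $\Omega_n$ holds, up to a vanishing probability, whenever the local time at $x_0$ exceeds a constant multiple of $\kappa T$. Both facts are justified after Lemma 3.4.

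**Remark 2.6.** We do not know whether logarithmic factors are necessary, or whether $r_n$ is attainable for every $\alpha<10/9$ on short horizons. The rate for $\hat\alpha$ is not claimed to be optimal. Unlike [10], we require exactly stable noise with $\alpha>1$, and we do not obtain a limit distribution.

**Example 2.7.** Let $\alpha=3/2$, $\beta=0$, $s=2$ and $\sigma=1+1_E$, where $E$ is any Borel set and may depend on $n$. For $T=1$, the errors in $b(x_0)$ and $\alpha$ on $\Omega_n$ are at most $n^{-2/15}$ and $n^{-7/15}$, up to logarithms. For $\Delta=n^{-1/2}$, the drift error is at most $n^{-4/15}$ up to logarithms. The N-W rate of [12] in the latter case, for Lipschitz $\sigma$, is $n^{-1/7}$.

## 3. Proofs

Constants $c,C$ depend only on $\alpha,\beta,s,L,\sigma_0,\sigma_1,\kappa$ and fixed cutoff functions. In statements about bounded drifts they also depend on $\|b\|_\infty$. We write $F\preceq G$ if $F\le K^CG$ for large $n$. "With high probability" means outside an event whose probability tends to zero uniformly. Put $J_d=[x_0-d,x_0+d]$.

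Assumption (A.3) gives $n^{-1}\le\Delta\le n^{-1/3}$ and $\Delta^{1/\alpha}\le r_n\le n^{-c}$. Consequently $h\to0$, $R\to\infty$, $H\ge\lfloor K/2\rfloor$, and all cells lie in $J_{2h}$.

### 3.1. Preliminary lemmas

Let $q_t$ be the density of $Z_t$ and put $k_\lambda=\int_0^\infty e^{-\lambda t}q_t\,dt$. Separating small and large jumps shows that $q_1$ is the convolution of a Schwartz function with a law having a first moment. Hence $\int(1+|y|)(|q_1'|+|q_1''|)<\infty$. Scaling gives
$$\begin{gathered}\|k_\lambda\|_\infty+\|k_\lambda'\|_1\le C_*\lambda^{1/\alpha-1},\qquad\|k_\lambda\|_2\le C_*\lambda^{1/(2\alpha)-1},\\ \int|k_\lambda'(y+\eta)-k_\lambda'(y)|\,|y|\,dy\le C_*\lambda^{1/\alpha-1}|\eta|.\end{gathered}\tag{3.1}$$
In the next two lemmas $b$ is bounded and Borel, $0<t\le1$, and $\lambda=\Lambda/t$. The constant $\Lambda\ge1$ is chosen so that $C_*\Lambda^{1/\alpha-1}\|b\|_\infty\sigma_0^{-\alpha}\le1/4$.

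**Lemma 3.1.** *Equation (1.1) has a unique weak solution for every initial law. It is strong Markov, and for Borel $\varphi\ge0$,*
$$E\int_0^t\varphi(X_r)\,dr\le Ct^{1-1/\alpha}\|\varphi\|_1.\tag{3.2}$$
*It has a transition density $p_t=p_t(x,\cdot)$ which is smooth in $t$ as an element of $L^2$. For $k\ge0$, with $0^0=1$,*
$$\|\partial_t^kp_t\|_2\le Ct^{-1/(2\alpha)}(Ck/t)^k,\qquad\|p_t\|_\infty+t\|\partial_tp_t\|_\infty\le Ct^{-1/\alpha}.\tag{3.3}$$

*Proof.* Consider any solution. Let $\psi$ range over the translates of a fixed probability density in $C_c^\infty$, and put $M=\sup_\psi E\int_0^t(a\psi)(X_r)dr<\infty$. The function $f(z)=\int k_\lambda(y)\psi(z+y)dy$ satisfies $\mathcal Lf=\lambda f-\psi$. Dynkin's formula gives
$$M\le(1+\lambda t\sigma_1^\alpha)\|k_\lambda\|_\infty+\|b/a\|_\infty\|k_\lambda'\|_1M\le Ct^{1-1/\alpha}+M/4.$$
The bound does not depend on the density chosen, which proves (3.2).

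For existence, mollify $b$ and $\sigma$. The corresponding solutions are tight. The uniform bound (3.2) allows passage to the limit in the martingale problem, since the coefficients converge boundedly and in $L^1_{\rm loc}$.

On $L^2(dx/a)$, the operator $-a\mathcal L$ with domain $H^\alpha$ is associated with the closed sectorial form $(2\pi)^{-1}\int\Psi\hat f\,\overline{\hat g}$. Thus $a\mathcal L$ generates an analytic semigroup. Since $\alpha>1$, the operator $b\partial$ has relative bound zero. Therefore $A$, with domain $H^\alpha$, also generates an analytic semigroup $\mathcal T_t$ [9, Chapters VI and IX]. The constants are uniform in $a$ and $b$. In particular,
$$\|A^k\mathcal T_t\|\le\|A\mathcal T_{t/k}\|^k\le(Ck/t)^k,\qquad k\ge1.$$
The Sobolev inequality $\|f\|_\infty\le Ct^{-1/(2\alpha)}(\|f\|_2+t\|Af\|_2)$ gives $\|\mathcal T_t\|_{2\to\infty}\le Ct^{-1/(2\alpha)}$.

By (3.2) and density of $C_c^\infty$, Dynkin's formula extends to $f\in H^\alpha$. Apply it to $f=(z-A)^{-1}\varphi$ for large $z$ and $\varphi\in C_c$. Uniqueness of Laplace transforms yields $E\varphi(X_t)=E\mathcal T_t\varphi(X_0)$. Uniqueness of marginals for every initial law implies weak uniqueness and the strong Markov property [4, Section 4.4]. The functional $\varphi\mapsto\mathcal T_t\varphi(x)$ is represented by $p_t\in L^2$. Its $k$th time derivative is $\varphi\mapsto\mathcal T_{t/2}A^k\mathcal T_{t/2}\varphi(x)$. This proves the first bound in (3.3).

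Let $q$ be $p_t$ or $\partial_tp_t$, and put $g=aq$. The forward equation $\partial_tq=\mathcal L^*g-(bq)'$ gives
$$g=k_\lambda*(\lambda g-\partial_tq)-k_\lambda'*\big((b/a)g\big).\tag{3.4}$$
The last operator has norm at most $1/4$ on both $L^2$ and $L^\infty$. Its Neumann series shows that $\|g\|_\infty\le2\|k_\lambda\|_2\|\lambda g-\partial_tq\|_2$, which is the second bound. $\square$

By (3.4), $ap_t$ has a continuous version. We use that version from now on.

**Lemma 3.2.** *Let $p=p_t(x,\cdot)$ and $\tilde p=p_t(\tilde x,\cdot)$. For all $y,z$,*
$$|p(y)\tilde p(z)-\tilde p(y)p(z)|\le Ct^{-2/\alpha}|y-z|\,\big(p(z)+\tilde p(z)\big).$$

*Proof.* Fix $z$ and let $g=\tilde p(z)\,ap-p(z)\,a\tilde p$, so that $g(z)=0$. Taking the same linear combination of (3.4) gives $g=S-k_\lambda'*((b/a)g)$. By (3.1) and (3.3),
$$\operatorname{Lip}(S)\le Ct^{-2/\alpha}\big(p(z)+\tilde p(z)\big).$$
For $\eta_0>0$, put $M=\sup_\eta|g(z+\eta)|/(|\eta|+\eta_0)<\infty$. Subtract the equations at $z+\eta$ and $z$. Then (3.1) gives
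$$\begin{aligned}|g(z+\eta)|&\le\operatorname{Lip}(S)|\eta|+M\|b/a\|_\infty\int|k_\lambda'(y+\eta)-k_\lambda'(y)|(|y|+\eta_0)\,dy\\&\le\operatorname{Lip}(S)|\eta|+\tfrac12M(|\eta|+\eta_0).\end{aligned}$$
Thus $M\le2\operatorname{Lip}(S)$. Let $\eta_0\to0$ and divide by $a(y)$. $\square$

Now let $b$ satisfy (A.1), and put $b^\circ=b1_{J_{10}}$. Linear growth excludes explosion. Localization of martingale problems [4, Section 4.6] therefore gives weak existence, uniqueness and the strong Markov property. Moreover, the solutions with drifts $b$ and $b^\circ$ can be coupled to agree until they leave the interior of $J_{10}$.

**Lemma 3.3.** *The following statements hold for both drifts.*

*(i) Let $y\in J_1$ and $0<d\le5$. Starting in one of the sets $\{|x-y|\le d\}$ and $\{|x-y|\ge2d\}$, the process reaches the other by time $t$ with probability at most $Ctd^{-\alpha}$.*

*(ii) For $x\in J_1$ and $0<q<\alpha$, $\;E_x(1\wedge\sup_{r\le t}|X_r-x|)^q\le C_qt^{q/\alpha}$.*

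*(iii) The bound (3.2) holds for $\varphi$ supported in $J_5$, for every initial law.*

*Proof.* A smooth bump $f$ separating the two sets in (i) has $\|Af\|_\infty\le Cd^{-\alpha}$. Optional stopping proves (i), and integration of the tail proves (ii).

For (iii), consider the successive periods from an entrance into $J_5$ to the next exit from the interior of $J_{10}$. By (i), each lasts at least $c$ with conditional probability at least $1/2$. So the expected number of periods begun before time $1$ is bounded. Apply (3.2) for $b^\circ$ to each period. $\square$

The function $u-u_0$ is smooth, vanishes near zero and has bounded derivatives of all positive orders. By (2.1) and the choice of $c_1$,
$$\mathcal L(u*\psi)=c_0\psi+e*\psi,\qquad e\text{ bounded and Lipschitz},\quad e(0)=0.\tag{3.5}$$

**Lemma 3.4.** *On $\Omega_n$, with high probability, both samples are complete by time $T$.*

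*Proof. Step 1: comparison of occupation times.* Let $\psi_1,\psi_2$ be smooth probability densities supported in $J_\eta$, where $\eta\le1$. Put $\varphi=a(\psi_1-\psi_2)$. We claim that
$$E\sup_{t\le T}\Big|\int_0^t\varphi(X_r)\,dr\Big|\le CT\eta^{(\alpha-1)/2}.\tag{3.6}$$
The function $f=c_0^{-1}u*(\psi_1-\psi_2)$ is supported in $J_3$. It satisfies $\|f\|_\infty+\|f'\|_1\le C\eta^{\alpha-1}$ and $\|a\mathcal Lf-\varphi\|_\infty\le C\eta$. Dynkin's formula and Lemma 3.3(iii) give, for all $x$ and $t\le1$,
$$\Big|E_x\int_0^t\varphi(X_r)dr\Big|\le C\eta^{\alpha-1},\qquad E_x\int_0^1|\varphi(X_r)|dr\le C.$$
Expanding the square and using the Markov property, we get $E_x(\int_0^1\varphi(X_r)dr)^2\le C\eta^{\alpha-1}$. The integral up to time $t$ differs by at most $C\eta^{\alpha-1}$ from the martingale $E[\int_0^1\varphi(X_r)dr\mid\mathcal F_t]$. Doob's inequality and summation over unit intervals prove (3.6).

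*Step 2: discretization.* Let $[t]$ denote $t$ rounded down to a multiple of $\delta$, or to a multiple of $\Delta$. Put
$$F(x,y)=h^{-1}\big(1\wedge|y-x|/\rho\big)\,1\{x\in J_{2h}\text{ or }y\in J_{2h}\}.$$
For $t\le\delta$, Lemma 3.3 bounds $hE_xF(x,X_t)$ by $C/K$ if $x\in J_{4h}$, and by $C\delta(1\wedge|x-x_0|)^{-\alpha}$ otherwise.

For $h\le d\le1$, a path started in $J_d$ stays in $J_{2d}$ for time $\delta$ with probability at least $1/2$. Hence Lemma 3.3(iii) gives $E\int_0^T1_{J_d}(X_{[t]})dt\le CTd$. Summing over dyadic $d$, we obtain
$$E\int_0^TF(X_{[t]},X_t)\,dt\le CT(K^{-1}+\delta h^{-\alpha})\le CT/K.\tag{3.7}$$

*Step 3: filling the cells.* By rescaling fixed smooth probability densities, choose $\psi_j$ supported in $I_j$, and $\psi_*$ supported in $J_{2h}$ with $\psi_*\ge1/(4h)$ on $J_h$. Both $|\psi_*(y)-\psi_*(x)|$ and $H^{-1}\sum_j|\psi_j(y)-\psi_j(x)|$ are at most $CF(x,y)$. By (3.7), on $\Omega_n$,
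$$\int_0^T\psi_*(X_t)dt\ge\kappa T/4-o_P(T).$$
Let $\vartheta$ be the first multiple of $\delta$ at which this integral reaches $\kappa T/12$. One block contributes at most $C\delta/h\to0$. The expected contribution of $[\vartheta,\vartheta+t_*]$ is at most $Ct_*^{1-1/\alpha}\to0$. Thus on $\Omega_n$, with high probability, each of the periods $[0,\vartheta]$ and $[\vartheta+t_*,\delta\lfloor T/\delta\rfloor]$ contributes at least $\kappa T/12$.

By (3.6), (3.7) and (A.2), summation over the blocks of either period gives
$$\delta\sum_k\psi_j(X_{k\delta})\ge cT-E_j,\qquad E_j\ge0,\quad H^{-1}\sum_jE_j=o_P(T).$$
Since $\psi_j\le C/\rho$, all but $o_P(H)$ cells contain at least $cT\rho/\delta\ge R$ starting points in each period. The same holds for the cells $\tilde I_j$. So the first sample is complete by time $\vartheta$ and the second by time $T$. $\square$

To obtain Remark 2.5, use (3.6) with one density supported in $J_h$ and the other in a fixed $J_\eta$. Apply the ergodic theorem to the second, use (3.7) for the first, and let $\eta\to0$. For fixed $T$, (3.6) shows that $\int_0^T(a\psi)(X_t)dt$ converges in $L^1$ as the support of $\psi$ shrinks to $x_0$. The limit is the local time in question, and (3.7) again gives the claim.

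Write $\operatorname{Av}\xi=(R^2H)^{-1}\sum_{\rm pairs}\xi$.

**Lemma 3.5.** *Let $\xi$ be a functional of a pair, possibly depending on $j$. Suppose that, for independent blocks $X,\tilde X$ started at any $x\in I_j$ and $\tilde x\in\tilde I_j$,*
$$E\big[E(\xi\mid X)^2\big]+E\big[E(\xi\mid\tilde X)^2\big]\le V_1,\qquad E\xi^2\le V_2.$$
*Let $\bar\xi$ be the mean of $\xi$ under this law, evaluated at the actual starting points. Outside an event of probability $O(1/K)$, either the samples are incomplete or*
$$|\operatorname{Av}(\xi-\bar\xi)|\le K\Big(\frac{V_1}{RH}+\frac{V_2}{R^2H}\Big)^{1/2}.$$

*Proof.* Let the selection rule run without a time limit. Suppose first that the samples come from two independent solutions. Write $\xi-\bar\xi=\xi_1+\xi_2+\xi_3$, where $\xi_1=E(\xi\mid X)-\bar\xi$ and $\xi_2=E(\xi\mid\tilde X)-\bar\xi$.

Acceptance of a block is decided at its start. Given the second sample, $\sum\xi_1$ is therefore a martingale sum over at most $RH$ accepted blocks, each with conditional variance at most $R^2V_1$. The same argument applies to $\xi_2$. The terms $\xi_3$ are centered in each block separately, so distinct terms are orthogonal. It follows that
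$$E\big(\operatorname{Av}(\xi-\bar\xi)\big)^2\le C\Big(\frac{V_1}{RH}+\frac{V_2}{R^2H}\Big).$$
In the independent case, the asserted bound thus fails with probability $O(K^{-2})$.

For the actual samples, let $\tau$ be the start of the last block of the first sample, on the event that this sample is completed. The first sample is $\mathcal F_{\tau+\delta}$-measurable. Except with probability $Ct_*=O(1/K)$, the path stays in $J_1$ throughout $[\tau,\tau+t_*]$. On that event, (3.3) for $b^\circ$ bounds the conditional subdensity of $X_{\tau+t_*}$ given $\mathcal F_{\tau+\delta}$ by $CK1_{J_1}$.

By the strong Markov property, the joint law of the samples restricted to this event is at most $CK$ times a product law. Under that product law, the second sample comes from an independent solution started uniformly on $J_1$. The total exceptional probability is $O(1/K)+CK\cdot O(K^{-2})$. $\square$

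### 3.2. Proof of Theorem 2.1

We treat $v=u_0$ and $v=u$ together, with $e=0$ in the first case. For $\psi\in C_c^\infty$, the function $v*\psi$ has bounded first and second derivatives. Apply Dynkin's formula to it and use (2.1) or (3.5). Since $\psi$ is arbitrary, for fixed $0<t'<t''<1$ and almost every $y$,
$$\begin{aligned}&Ev(X_{t''}-y)-Ev(X_{t'}-y)\\&\quad=\int_{t'}^{t''}\Big\{c_0a(y)p_t(x,y)+E\big[a(X_t)e(X_t-y)+b(X_t)v'(X_t-y)\big]\Big\}dt.\end{aligned}$$
Integrate against $w(y)p_{\tilde t}(\tilde x,y)\,dy$. The resulting integrand is continuous in $t$. Indeed, $v'\in L^1+L^\infty$, the density $p_{\tilde t}$ is bounded, and the probability densities $p_t$ are continuous in $L^2$ and hence in $L^1$. Therefore
$$\begin{aligned}\partial_tE\big[w(\tilde X_{\tilde t})v(X_t-\tilde X_{\tilde t})\big]&=c_0\int w(y)a(y)p_t(x,y)p_{\tilde t}(\tilde x,y)\,dy\\&\quad+E\Big[w(\tilde X_{\tilde t})\big\{a(X_t)e(X_t-\tilde X_{\tilde t})+b(X_t)v'(X_t-\tilde X_{\tilde t})\big\}\Big].\end{aligned}\tag{3.8}$$
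The first term on the right is unchanged when the two paths are exchanged. Subtracting the exchanged formula proves (2.2). $\square$

### 3.3. Proof of Theorem 2.2

**Lemma 3.6.** *For independent blocks started at $x\in I_j$ and $\tilde x\in\tilde I_j$, and $|w|\le1$:*

*(i) $E(\zeta^w)^2\preceq\ell^{-2}$.*

*(ii) The conditional mean of $|\omega^w|$ given either block is at most $C\ell^{\alpha-2}$, and $E(\omega^w)^2\preceq\ell^{2\alpha-4}(1+\varepsilon^{2\alpha-3})$.*

*(iii) $c\rho^{\alpha-2}\le E\omega\le C\rho^{\alpha-2}$.*

*(iv) $|E[\zeta^w-b(x_j)\omega^w]|\preceq\ell^{\alpha-2}(\ell+\varepsilon^\alpha)$.*

*Proof.* (i) We have $|\gamma_i|\le1/i$ and $|u(y)-u(z)|\le C(1\wedge|y-z|)^{\alpha-1}$. Since $2\alpha-2<\alpha$, Lemma 3.3(ii) gives $E(\zeta^w)^2\preceq\Delta^{-2}\ell^{2\alpha-2}\preceq\ell^{-2}$.

(ii) By the coupling with $b^\circ$, the law of $Y$ is at most $C\ell^{-1}dy$ plus a measure of mass $C\delta$. The same holds for $\tilde Y$. For every $y$ and $q=1,2$, it follows that
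$$E\big[|Y-y|^{q(\alpha-2)};\,|Y-y|>\varepsilon\ell\big]\le C\ell^{q(\alpha-2)}\Big(1+\int_\varepsilon^1z^{q(\alpha-2)}dz+\delta\varepsilon^{q(\alpha-2)}\Big).$$
Now use $|u'(z)|\le C|z|^{\alpha-2}$ and $\delta\le\ell\le\varepsilon$.

(iii) Let $B=\{|Y-x|\le\rho/4,\ |\tilde Y-\tilde x|\le\rho/4\}$. On $B$ we have $\rho/2\le Y-\tilde Y\le7\rho/2$ and $\omega=2(\alpha-1)(Y-\tilde Y)^{\alpha-2}$. Each of the two conditions defining $B$ fails with probability at most $CK^{-\alpha}$. Conditioning on the corresponding block and using (ii), we get
$$E[|\omega^w|;B^c]\le CK^{-\alpha}\ell^{\alpha-2}=CK^{2-2\alpha}\rho^{\alpha-2}=o(\rho^{\alpha-2}).\tag{3.9}$$

(iv) We first replace $b$ by $b^\circ$. The kernel $u$ is supported in $[-2,2]$. Under the coupling, the statistics can therefore differ only in two cases: both blocks leave $J_1$, or a block, in one of its versions, leaves the interior of $J_{10}$ and returns to $J_5$. By Lemma 3.3(i), these events have probability $O(\delta^2)$. Since $|\zeta^w|\preceq\Delta^{-1}$ and $|\omega^w|\le C\ell^{2\alpha-4}$, the means change by an amount $\preceq\ell^\alpha+\ell^{4\alpha-4}\preceq\ell^{\alpha-1}$.

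The coefficients $\gamma_i$ give the derivative of the Lagrange interpolating polynomial at the middle of $2K+1$ equally spaced nodes. Applied to a smooth function $F$, this rule has error at most
$$\Delta^{2K}\frac{(K!)^2}{(2K+1)!}\sup|F^{(2K+1)}|.$$
All nodes are at least $K^2\Delta/2$. By (3.3), for $f\in L^2$,
$$\big|E\mathcal Df-\partial_tEf(X_t)|_{t=\delta/2}\big|\le C\ell^{-1/2}\Delta^{-1}(C/K)^{2K+1}\|f\|_2.\tag{3.10}$$
The factor multiplying $\|f\|_2$ is smaller than any power of $n^{-1}$.

We may thus compute $E\zeta^w$ from (3.8) and its exchanged version. The terms containing $c_0$ cancel. The terms containing $e$ are bounded by $CE(1\wedge|Y-\tilde Y|)\le C\rho$. Replacing $b^\circ(Y)$ by $b(x_j)$ costs at most
$$CE\big[(1\wedge|Y-x_j|)\,|u'(Y-\tilde Y)|\big]\le C\rho\,\ell^{\alpha-2},$$
as one sees by conditioning on $Y$. The same holds for $\tilde Y$.

It remains to bound the mean of the part omitted from $\omega^w$. The kernel $k(y,z)=w(z)u'(y-z)-w(y)u'(z-y)$ is antisymmetric. If $p,\tilde p$ are the densities of $Y,\tilde Y$, that mean equals
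$$\frac12\iint_{|y-z|\le\varepsilon\ell}k(y,z)\big[p(y)\tilde p(z)-\tilde p(y)p(z)\big]dy\,dz.$$
By Lemma 3.2, its modulus is at most $C\ell^{-2}(\varepsilon\ell)^\alpha$. $\square$

We now prove the theorem. Work on the event that both samples are complete, as Lemma 3.4 permits. Taylor's formula gives a bounded vector $\theta_0$, with first coordinate $b(x_0)$, such that $|b(x_j)-U_j^\top\theta_0|\le Ch^s$. Put
$$G=\rho^{2-\alpha}\operatorname{Av}(\omega U_jU_j^\top),\qquad W=\rho^{2-\alpha}\operatorname{Av}\big((\zeta-\omega U_j^\top\theta_0)U_j\big).$$
Then $\hat\theta-\theta_0=G^{-1}W$.

Up to powers of $K$, the quantities $RH$ and $R^2H$ equal $nh$ and $n^2\Delta^{1/\alpha}h$. Also $(R^2H)^{-1/2}\le\varepsilon^{3/2}$. Lemmas 3.5 and 3.6 give, with high probability,
$$|W|\preceq h^s+\ell+\varepsilon^\alpha+\frac{\ell^{1-\alpha}}{\sqrt{RH}}+\frac{1+\varepsilon^{\alpha-3/2}}{\sqrt{R^2H}}\preceq\bar r_n.\tag{3.11}$$

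Let $N_j,\tilde N_j\le R$ be the numbers of accepted blocks with index $j$. The same lemmas show that $G$ is bounded and that, as quadratic forms,
$$G\ge\frac c{R^2H}\sum_jN_j\tilde N_jU_jU_j^\top-o(1).$$
Since $N_j\tilde N_j\ge R(N_j+\tilde N_j-R)$, we have $\sum_jN_j\tilde N_j\ge0.8R^2H$. Thus at least $0.6H$ indices satisfy $N_j\tilde N_j\ge R^2/2$. By the Remez inequality, a polynomial of degree at most $m$ with a unit coefficient vector has modulus at least $c$ on $[0,1]$, outside at most $m$ intervals of total length $0.1$. As $H\to\infty$, the smallest eigenvalue of $G$ is therefore bounded below. Together with (3.11), this proves the error bound.

Finally we compare the two rates. Put $\ell_0=\Delta^{1/\alpha}$. Then
$$n\Delta^{2-2/\alpha}=T\ell_0^{\alpha-2},\qquad n^2\ell_0r_n^{1/s}=r_n^{-2}\,T\ell_0^{3-3\alpha}\ge r_n^{-2}.$$
This gives $\bar r_n\le r_n^{2/3}$. It also shows that $\bar r_n=r_n$ exactly when
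$$T^{1-\mu}\ge\ell_0^{\,3(\alpha-1)-\mu(2-\alpha)},\qquad\mu=\frac{s(3-2\alpha)}{\alpha(2s+1)}.$$
If $\alpha\ge10/9$, then $\mu\le7/20$ and the exponent of $\ell_0$ is positive, so $T\ge1$ suffices. If $\alpha<10/9$, then $0<\mu\le s/(2s+1)$ and the right side is at most $\Delta^{-\mu}$. In that case $T\ge\Delta^{-s/(s+1)}$ suffices. $\square$

### 3.4. Proof of Theorem 2.3

We use two hypotheses and a gradient perturbation argument of the kind in [2]. Take $\sigma\equiv\sigma_0$ and $h_0=r_n^{1/s}$, and put
$$b_0(x)=-\tfrac L2(x-x_0),\qquad b_1=b_0+g,\qquad g(x)=\eta\,r_n\,\chi\big((x-x_0)/h_0\big).$$
Both drifts satisfy (A.1) when $\eta>0$ is small. Start both processes from the invariant law $\pi$ of the Ornstein–Uhlenbeck process with drift $b_0$. Denote their semigroups by $P_t^0$ and $P_t^1$.

For $|\beta|<1$, positivity of $q_1$ and its tail expansions give $|q_1'|\le Cq_1$ [19, Chapter 2]. The explicit Ornstein–Uhlenbeck transition density then yields
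$$|(P_t^0\varphi)'|\le Ct^{-1/\alpha}P_t^0|\varphi|,\qquad t\le1.$$
For $\varphi\in C_c^\infty$ and $t\le\Delta$, the function $F(r)=P_r^1P_{t-r}^0\varphi(x)$ satisfies
$$F'(r)=P_r^1\big(g\,(P_{t-r}^0\varphi)'\big)(x).\tag{3.12}$$
If $\varphi\ge0$, this gives $|F'(r)|\le C\|g\|_\infty(t-r)^{-1/\alpha}F(r)$. Put $\vartheta=\|g\|_\infty\Delta^{1-1/\alpha}$, which tends to zero. By Gronwall's inequality, the density of $P_t^1(x,\cdot)$ with respect to $P_t^0(x,\cdot)$ lies in $[e^{-C\vartheta},e^{C\vartheta}]$.

Using (3.12) once more, now for $|\varphi|\le1$, we get
$$\|P_\Delta^1(x,\cdot)-P_\Delta^0(x,\cdot)\|_{TV}\le C\int_0^\Delta(\Delta-r)^{-1/\alpha}P_r^0|g|(x)\,dr.$$
The density of $\pi$ is bounded, so the $\pi$-average of this expression is at most $C\vartheta h_0$. By the bound on the density ratio, the Kullback–Leibler divergence for one step is at most $C\vartheta$ times the total variation distance. For the laws $P_0,P_1$ of the observations, the chain rule gives
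$$\mathrm{KL}(P_0\|P_1)\le Cn\vartheta^2h_0=C\eta^2.$$

Under $P_0$, the count defining $\Omega_n$ has mean at least $cnh$. Its second moment is at most $C(nh)^2$, because the transition density is bounded by $C(t\wedge1)^{-1/\alpha}$, $T\ge1$ and $nh\ge1$. The Paley–Zygmund inequality gives $P_0(\Omega_n)\ge c'>0$ for small $\kappa$.

By Pinsker's inequality we can fix $\eta$ so that $\sup_E|P_0(E)-P_1(E)|\le c'/2$. Since $b_1(x_0)-b_0(x_0)=\eta r_n$ and $\Omega_n$ is observable,
$$\sum_{k=0}^1P_k\big(|b_n^*-b_k(x_0)|\ge\eta r_n/2,\ \Omega_n\big)\ge P_0(\Omega_n)-c'/2\ge c'/2.\qquad\square$$

### 3.5. Proof of Theorem 2.4

*Step 1: the pilot estimator.* Let $\eta$ be $\Delta^{2/5}$ or $2\Delta^{2/5}$. The function $\mathcal L(1-\chi)$ is bounded and Lipschitz, and it is positive at zero. If $X_{t_i}\in J_1$, Dynkin's formula and Lemma 3.3(ii) show that the $i$th summand of $N(\eta)$ has conditional mean
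$$\eta^{-\alpha}\,\mathcal L(1-\chi)(0)\,E\Big[\int_{t_i}^{t_{i+1}}a(X_t)dt\,\Big|\,\mathcal F_{t_i}\Big]\Big(1+O\big(\Delta^{1/\alpha}/\eta+\eta^{\alpha-1}\big)\Big).$$
Its conditional variance is at most $C\Delta\eta^{-\alpha}$.

Let $N_0$ be the number of such indices $i$. Stop the martingale part of $N(\eta)$ after $2^k$ of them, and apply Doob's inequality for each of the $O(K)$ relevant values of $k$. With high probability, the martingale part is at most $K(N_0\Delta\eta^{-\alpha})^{1/2}$.

On $\Omega_n$ we have $N_0\Delta\ge\kappa Th\ge\kappa\Delta^{1/3}$, so $N_0\Delta\eta^{-\alpha}\ge c\Delta^{-1/15}$. Hence $|\check\alpha-\alpha|\le n^{-c}$ on $\Omega_n$, with high probability.

The rounded pilot then takes one of at most two deterministic values within $1/K$ of $\alpha$. Either value changes the tuning constants only by bounded factors, which leaves the preceding proofs valid. By a union bound we may treat the tuning constants as deterministic. The search region contains $(\alpha,\theta_0)$, and $|\alpha'-\alpha|\le2e^{-\sqrt K}$ throughout it.

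*Step 2: linearization.* Let $\Xi(\alpha',\theta)$ be (2.4) multiplied by $\rho^{2-\alpha}/(R^2H)$. Lemma 3.6 allows any $|w|\le1$, so the argument for (3.11) gives $|\Xi(\alpha,\theta_0)|\preceq\bar r_n$.

Write $u_{\alpha'}$ for the kernel of index $\alpha'$. Uniformly in $|\alpha'-\alpha|\le1/K$ and $k\le2$,
$$|\partial_{\alpha'}^ku_{\alpha'}(y)-\partial_{\alpha'}^ku_{\alpha'}(z)|\preceq\big(\ell+(1\wedge|y-z|)\big)^{\alpha-1}.$$
Also $|\partial_{\alpha'}u_{\alpha'}'(z)|\preceq|z|^{\alpha-2}$ for $|z|>\varepsilon\ell$. Thus $\sup_{\alpha'}|\partial_{\alpha'}^k\zeta^w|$ and $\sup_{\alpha'}|\partial_{\alpha'}\omega^w|$ satisfy the bounds of Lemma 3.6(i) and (ii), up to powers of $K$. By Lemma 3.5, their averages are $\preceq\ell^{-1}$ and $\preceq\ell^{\alpha-2}$, respectively.

Put $\tau=(\alpha'-\alpha)\rho^{1-\alpha}$. Taylor's formula gives, uniformly over the search region,
$$\Xi(\alpha',\theta)=\Xi(\alpha,\theta_0)+\begin{pmatrix}-G&Q_1\\-G_2&Q_2\end{pmatrix}\begin{pmatrix}\theta-\theta_0\\\tau\end{pmatrix}+o(|\tau|).\tag{3.13}$$
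Indeed, the remainder is $\preceq(e^{-\sqrt K}+\rho^{\alpha-1})|\tau|$. With a dot denoting $\partial_{\alpha'}$ at $\alpha$, the new entries are
$$G_2=\rho^{2-\alpha}\operatorname{Av}(\omega^{w_j}U_j^\top),\qquad Q_1=\rho\operatorname{Av}(\dot\zeta\,U_j),\qquad Q_2=\rho\operatorname{Av}\dot\zeta^{w_j}.$$

*Step 3: invertibility.* On the event $B$ from Lemma 3.6, we have $w_j(\tilde Y)=1$ and $w_j(Y)=-1$. Since $u$ is even, $\omega^{w_j}=0$ there. By (3.9) and Lemma 3.5, $G_2=o(1)$ with high probability.

For $\alpha'$ near $\alpha$, the Fourier transform of $\mathcal L|z|^{\alpha'-1}$ is $-2\Gamma(\alpha')\cos(\pi\alpha'/2)|\xi|^{\alpha-\alpha'}$. Differentiating in $\alpha'$ gives the distributional identity
$$\mathcal L\dot u=\tfrac{c_0}2\operatorname{Pf}|z|^{-1}+c_2\delta_0+e_1.$$
Here $\operatorname{Pf}$ denotes the finite part, $\delta_0$ is the Dirac mass and $e_1$ is bounded and continuous.

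As in Lemma 3.6(iv), we may pass to $b^\circ$ and use (3.10), at a cost $o(1/\rho)$. Replace $\dot u$ by its mollification $v$ at scale $\eta$. The forward equation shows that the terms containing $a$ in the difference of the two time derivatives are
$$\iint\mathcal Lv(y-z)\,w(z)a(y)\big[p(y)\tilde p(z)-\tilde p(y)p(z)\big]dy\,dz.$$
On $|y-z|\le2\eta$ we have $|\mathcal Lv|\le C\eta^{-1}\log(1/\eta)$. By Lemma 3.2, this region contributes nothing as $\eta\to0$. Elsewhere $|\mathcal Lv|\le C(1+|y-z|^{-1})$, and dominated convergence applies, again by Lemma 3.2.

The time derivatives and the drift terms also converge, since $v\to\dot u$ in $L^2$ and $v'\to\dot u'$ in $L^1$. The drift terms are $\preceq\ell^{\alpha-2}$, hence $o(1/\rho)$. In the limiting double integral, the region $|y-z|\le\ell/K^2$ contributes $O(1/(K^2\ell))=o(1/\rho)$ by Lemma 3.2. Therefore
$$E\dot\zeta^w=\frac{c_0}2E\Big[\frac{w(\tilde Y)a(Y)-w(Y)a(\tilde Y)}{|Y-\tilde Y|};\ |Y-\tilde Y|>\ell/K^2\Big]+o(1/\rho).$$
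Conditioning as in (3.9), the event $B^c$ contributes $O(K^{-\alpha}\ell^{-1}\log K)=o(1/\rho)$. On $B$, the integrand is at most $C/\rho$ in modulus, and for $w=w_j$ it is at least $c/\rho$.

Lemma 3.5 now gives $|Q_1|\le C$ and $c\le Q_2\le C$ with high probability. Since $G^{-1}$ is bounded and $G_2=o(1)$, the matrix in (3.13) has a bounded inverse. The minimizer satisfies $|\Xi(\hat\alpha,\hat\theta^{\,\rm ad})|\le|\Xi(\alpha,\theta_0)|$. Hence
$$|\hat\theta^{\,\rm ad}-\theta_0|+\rho^{1-\alpha}|\hat\alpha-\alpha|\preceq\bar r_n.$$
Since $\Delta^{1/\alpha-1}\preceq\rho^{1-\alpha}$, the theorem follows. $\square$
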